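# LIMITS OF LIFT-AND-PROJECT CUTTING PLANE METHODS FOR MIXED 0-1 SECOND ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed 0-1 linear program can be solved by finitely many lift-and-project cuts, each separating the current optimal vertex, whichever optimal vertices the solver returns. We show that with second order cone constraints no cut selection rule can guarantee even asymptotic convergence in this sense. For every $l\ge2$ we construct a bounded, strictly feasible problem with $l$ binary variables and a fixed sequence of extreme optimal solutions along which the bound never moves. The cuts may be linear, or convex quadratic in the binary variables. Each may use $l-1$ rounds of semidefinite lift-and-project on the current relaxation, whereas $l$ rounds give the convex hull.

This example relies on unfavorable tie-breaking. In a second example, deepest cuts converge to a wrong value although every relaxation has a unique optimal solution. This applies to all four cut generators of Drewes and Ulbrich. Finally, we give a convergent rule for problems whose nonlinear constraints define strictly convex sets.

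**Key words.** Mixed Integer Nonlinear Programming, Second Order Cone Programming, Lift-and-Project, Cutting Plane Methods, Convergence

**AMS(MOS) subject classifications.** 90C11

## 1. Introduction.

We consider problems of the form

$$\min\ c^Tp\quad \text{s.t.}\quad p=(x,y)\in C,\quad x_j\in\{0,1\}\quad (j\in J), \tag{1.1}$$

where $J=\{1,\dots,l\}$ and $C\subseteq[0,1]^l\times\mathbb R^d$ is a compact set given by linear and second order cone constraints.

Drewes and Ulbrich [1] treat such problems in two ways. They prove finite convergence of an outer approximation method under boundedness and a Slater condition. Building on Stubbs and Mehrotra [2] and Çezik and Iyengar [3], they also give four generators of linear and convex quadratic lift-and-project cuts, which they combine with branching. Later work on conic cut generation is reviewed by Lodi, Tanneau and Vielma [9]. Since $l$ rounds of lift-and-project give the convex hull, it is natural to ask whether these cuts admit a convergence theorem of their own.

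For linear constraints they do. Jeroslow [5] and Balas, Ceria and Cornuéjols [4] give finite cutting plane methods that need no control over which optimal vertex is returned. Sen and Sherali [6] show that convergence can fail if disjunctive cuts are chosen badly. The obstructions of Cook, Kannan and Schrijver [16] and of Owen and Mehrotra [7] apply to whole families of cuts, but use general integer variables. For compact convex subsets of the unit cube, Basu, Conforti, Di Summa and Jiang [8] construct cutting plane proofs of length bounded in terms of the dimension. They ask whether such a bound also holds for an algorithm, in which every cut has to separate the current solution.

In this paper we show that the linear theory does not extend to (1.1). Section 3 gives an instance on which every selection of violated cuts from [1] leaves the bound unchanged forever, provided the solver breaks ties among extreme optimal solutions unfavorably. The same holds for cuts from level $l-1$ of the hierarchy, and this level is best possible. A variant with four variables, all binary, answers the question of [8] negatively when the algorithm does not control tie-breaking. Section 4 shows that deepest cuts can fail without any ties. Section 5 restores convergence for strictly convex constraints.

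The negative results do not follow from rank bounds. Each cut may build on all earlier ones, so the rank of the cuts is not restricted.

## 2. Relaxations and Cutting Plane Methods.

**2.1. Relaxations.** We recall the relaxations of [1, Section 2.1], which go back to [2, 4, 15]. Let $K\subseteq[0,1]^l\times\mathbb R^d$ be compact and convex, and put $\hat K=\{(\lambda,\lambda p):\lambda\ge0,\ p\in K\}$. For $\emptyset\ne B\subseteq J$, a *lifting* of $p=(x,y)$ is a family of vectors $(g^j)_{j\in B}$ with

$$(x_j,g^j)\in\hat K,\quad (1-x_j,\,p-g^j)\in\hat K,\quad g^j_j=x_j,\quad g^j_i=g^i_j\qquad(i,j\in B).$$

Its matrix is $V=(g^j_i)_{i,j\in B}$. The set $P_B(K)$ consists of the points that have a lifting. The set $P_B^+(K)$ consists of those that have a lifting with $V-x_Bx_B^T$ positive semidefinite. These operators are monotone in $K$, and for $j\in B$,

$$P_J^+(K)\subseteq P_B^+(K)\subseteq P_B(K)\subseteq P_j(K):=\operatorname{conv}\{p\in K:x_j\in\{0,1\}\}.$$

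We write $N=P_J^+$ and denote its $r$-fold application by $N^r$. The set $N^l(K)$ is the convex hull of the points of $K$ with binary $x$, see [1, Theorem 2.1].

We also use the split closure $S(K)$. It is the intersection, over all integral $(\pi,\pi_0)$, of the sets $\operatorname{conv}\{p\in K:\pi^Tx\notin(\pi_0,\pi_0+1)\}$.

It is convenient to replace $x$ by $u=2x-e$, where $e$ is the all-ones vector. Let

$$G=\{u\in[-1,1]^l:\ \|u\|_2^2\le l-\tfrac34\}.$$

The following lemma adapts the rank arguments of Cook and Dash [10], Goemans and Tunçel [11] and Cornuéjols and Li [12].

**LEMMA 2.1.** *Let $l\ge2$ and $G\times\{y\}\subseteq K$. Then*

1. $[-\frac12,\frac12]^l\times\{y\}\subseteq N^{l-1}(K)$,
2. $[-\frac1l,\frac1l]^l\times\{y\}\subseteq S^{l-2}(K)$, *if $l\ge3$.*

*Proof.* Let $H_i$ be the set of points $(u,y)$ with at most $i$ coordinates of $u$ in $\{-1,1\}$ and all others in $[-\frac12,\frac12]$. Then $H_{l-1}\subseteq K$. For $p\in H_i$ and $b\in\{0,1\}$, let $p[j,b]\in H_{i+1}$ arise from $p$ by setting $x_j=b$.

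1.: Suppose $H_{i+1}\subseteq K'$ and $p\in H_i$. Put $g^j=x_j\,p[j,1]$, so that $p-g^j=(1-x_j)\,p[j,0]$. This is a lifting for $K'$ with

$$V=xx^T+\operatorname{diag}(x_j-x_j^2). \tag{2.1}$$

Hence $H_i\subseteq N(K')$, and induction gives $H_0\subseteq N^{l-1}(K)$.

2.: Let $H_i'$ consist of the points of $H_i$ with $u\in\{-1,0,1\}^l$, and suppose $H'_{i+1}\subseteq K'$. If $p\in H_i'$ satisfies $\pi_0<\pi^Tx<\pi_0+1$, then $\pi^Tx=\pi_0+\frac12$, and some $j$ has $x_j=\frac12$ and $\pi_j\ne0$. Thus $p$ is the midpoint of $p[j,0]$ and $p[j,1]$, which lie outside the open strip. Hence $H_i'\subseteq S(K')$, and induction gives $H_1'\subseteq S^{l-2}(K)$. The convex hull of $H_1'$ contains the stated box. □

**2.2. The Cutting Plane Method.** A *cut* is an inequality

$$x^TQx+\alpha^Tp\ge\beta,\qquad -Q\ \text{positive semidefinite}, \tag{2.2}$$

that holds at all feasible points of (1.1). Linear cuts have $Q=0$. Every cut generated in [1] from a relaxation $K$ has this form and is valid for $N(K)$.

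**Algorithm 1** CUTTING PLANE METHOD FOR (1.1)

Set $C_0:=C$. For $k=0,1,2,\dots$:

1. If $C_k=\emptyset$, stop. Otherwise the *solver* returns an extreme point $p^k=(x^k,y^k)$ of $C_k$ that minimizes $c^Tp$ over $C_k$.
2. If $x^k$ is binary, stop.
3. The *rule* selects one or more cuts, each violated by $p^k$. Adding them to $C_k$ gives $C_{k+1}$.

An extreme point of $C_k$ with fractional $x_j$ does not belong to $P_j(C_k)$. So a violated lift-and-project cut always exists in step 3.

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Let $R$ be nonempty, compact and convex with $p^k\notin R$. A *deepest cut for $R$* is an inequality $\alpha^Tp\ge\beta$, valid for $R$, with

$$\|\alpha\|_*=1,\qquad \beta-\alpha^Tp^k=\operatorname{dist}(p^k,R).$$

It is tight at every point of $R$ nearest to $p^k$. The subgradient cuts of [1, Theorem 2.2] are deepest cuts. The next lemma is Kelley's argument [13].

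**LEMMA 2.2.** *Suppose that in infinitely many iterations $k$ a deepest cut for a set $R_k$ is added. Then $\operatorname{dist}(p^k,R_k)\to0$ along these iterations.*

*Proof.* Every later iterate satisfies the cut, so its distance from $p^k$ is at least $\operatorname{dist}(p^k,R_k)$. The compact set $C$ contains no infinite set of points whose mutual distances are bounded away from zero. □

In particular, deepest cuts for $N^l(C)$ drive the bound of a feasible problem to its optimal value. The level $l-1$ in Theorems 3.1 and 4.1 therefore cannot be raised.

## 3. Failure of Every Cut Selection Rule.

**3.1. The Basic Construction.** The extreme points of a compact convex set need not form a closed set. The classical example is the convex hull of a disk and a segment [14, Section 18]. We use a version in which extreme points accumulate at the center of a cube.

Let $\mathcal A\subset\mathbb R^m$ be a finite set of vectors with $\|a\|_1\le1$, such that only $u=0$ satisfies $a^Tu\ge0$ for all $a\in\mathcal A$. For $M>1$ put $\kappa=M/(M-1)$ and

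$$T=\Big\{(u,v,w)\in[-1,1]^m\times\mathbb R\times[0,1]:\ v^2\le w\Big(1+\frac{a^Tu}{M}\Big)\ \ (a\in\mathcal A)\Big\}. \tag{3.1}$$

Each nonlinear constraint is a three-dimensional rotated second order cone constraint.

**LEMMA 3.1.** *The set $T$ has the following properties.*

1. *On $T$ we have $v^2\le w$, and $v^2=w>0$ implies $u=0$.*
2. *For $0<\theta\le1$, the point $(0,\theta,\theta^2)$ is an extreme point of $T$.*
3. *If $\kappa v^2\le w\le1$, then $[-1,1]^m\times\{(v,w)\}\subseteq T$.*

*Proof.* We have $\min_{a\in\mathcal A}a^Tu\le0$, with equality only for $u=0$. This gives part 1. By part 1, the affine function

$$w-2\theta v+\theta^2=(w-v^2)+(v-\theta)^2$$

is nonnegative on $T$ and vanishes there only at $(0,\theta,\theta^2)$. This gives part 2. Part 3 follows from $a^Tu\ge-1$. □

The main step is to show that a cut which removes one of these extreme points has to spare all points of $T$ with much smaller $w$.

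**PROPOSITION 3.1.** *Let $0<\eta\le\frac12$, $M\ge9/(4\eta^2)$ and $0<\theta\le1$. Let*

$$\varphi(u,v,w)=h(v,w)-u^TWu-b^Tu$$

*with $h$ affine. Suppose that $\varphi(0,\theta,\theta^2)<0$ and that*

$$\varphi(u,v,w)\ge0\quad\text{whenever}\quad u\in[-\eta,\eta]^m,\ \ \kappa v^2\le w\le\theta^2. \tag{3.2}$$

*Then $\varphi>0$ at every point of $T$ with $w\le\theta^2/16$.*

*Proof.* Let $(u,v,w)$ be such a point. By Lemma 3.1, $|v|\le\theta/4$. Put $\varepsilon=\eta^2\le\frac14$ and

$$(v',w')=(1-\varepsilon)(\theta,\theta^2)+\varepsilon(v,w).$$

Then $|v'|\le(1-\frac34\varepsilon)\theta$ and $(1-\varepsilon)\theta^2\le w'\le\theta^2$. We have $1/M\le\frac49\varepsilon$ and

$$\big(1-\tfrac49\varepsilon\big)(1-\varepsilon)-\big(1-\tfrac34\varepsilon\big)^2=\frac{\varepsilon(8-17\varepsilon)}{144}>0.$$

Hence $v'^2\le(1-1/M)w'$, that is, $\kappa v'^2\le w'$. Applying (3.2) at the two points $(\pm\eta u,v',w')$ gives

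$$h(v',w')\ge\eta^2u^TWu+\eta|b^Tu|\ge\varepsilon\,(u^TWu+b^Tu).$$

On the other hand $h(\theta,\theta^2)<0$, so

$$h(v',w')=(1-\varepsilon)h(\theta,\theta^2)+\varepsilon h(v,w)<\varepsilon h(v,w).$$

Together these inequalities give $\varphi(u,v,w)>0$. □

**3.2. The Mixed 0-1 Example.** Let $m=l\ge2$, $\mathcal A=\{\pm e_1,\dots,\pm e_l\}$ and $M=3l^2$. Consider

$$\begin{array}{ll}\min & t\\ \text{s.t.} & (u,v,w)\in T,\\ & \|u\|_2^2\le l-\frac34+t,\quad 0\le t\le1,\\ & u=2x-e,\quad x\in\{0,1\}^l.\end{array} \tag{3.3}$$

The data are rational and the optimal value is $\frac34$. For every binary $x$, the choice $(v,w,t)=(0,\frac12,\frac78)$ is strictly feasible. So the problem is bounded, every subproblem with fixed $x$ satisfies the Slater condition, and the convex hull of the feasible set has interior points.

**THEOREM 3.1.** *Apply Algorithm 1 to (3.3) with any rule whose cuts in iteration $k$ have the form (2.2) and are valid for $N^{l-1}(C_k)$ or, if $l\ge3$, for $S^{l-2}(C_k)$. The rule may add infinitely many cuts per iteration. Then the solver can return*

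$$p^k=(u,v,w,t)=(0,\ 4^{-k},\ 16^{-k},\ 0)$$

*for every $k$. If it does, the algorithm never stops and all bounds equal $0$.*

*Proof.* Let $Z_k=\{p\in C:t=0,\ w\le16^{-k}\}$. We show by induction that $Z_k\subseteq C_k$. This is clear for $k=0$.

Assume $Z_k\subseteq C_k$. Then $p^k\in C_k$, and $p^k$ is optimal because $t\ge0$ on $C$. By Lemma 3.1 it is an extreme point of $T\times[0,1]$, hence of $C_k$. So the solver may return it, and its binary part $x=e/2$ is fractional.

Put $\theta=4^{-k}$. If $\kappa v^2\le w\le\theta^2$, Lemma 3.1 gives

$$G\times\{(v,w,0)\}\subseteq Z_k\subseteq C_k.$$

By Lemma 2.1, every admissible cut therefore holds on $[-\frac1l,\frac1l]^l\times\{(v,w,0)\}$.

Now restrict any selected cut to $t=0$. It takes the form $\varphi\ge0$ of Proposition 3.1, satisfies (3.2) with $\eta=1/l$, and is violated at $(0,\theta,\theta^2)$. Since $M\ge9l^2/4$, the cut holds on $Z_{k+1}$. Hence $Z_{k+1}\subseteq C_{k+1}$. □

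**Remark:** The sequence $p^k$ does not depend on the rule. The theorem therefore covers randomized rules and rules that know the objective and all future iterates. The requirement that cuts be violated by the current point is essential. If all inequalities valid for $N^{l-1}(C_k)$ were added, two iterations would give the convex hull.

**3.3. A Pure 0-1 Example.** For linear cuts from single-variable disjunctions, continuous variables are not needed.

**THEOREM 3.2.** *There is a set $C\subseteq[0,1]^4$ without 0-1 points, given by rational linear constraints and three three-dimensional second order cone constraints, with the following property. For $c=0$ and any rule that adds linear cuts valid for $\bigcap_{j=1}^4P_j(C_k)$, the solver can choose its extreme points so that Algorithm 1 never stops.*

*Proof.* Take $m=2$, $\mathcal A=\{e_1,e_2,-\frac12(e_1+e_2)\}$ and $M=81$. In this proof the coordinates $(u,v,w)$ on $\mathbb R^4$ are defined by

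$$2x-e=\Big(u_1,\ \ u_2,\ \ \tfrac23(u_1+u_2)+\tfrac v9,\ \ \tfrac23(u_1-u_2)+\tfrac w9\Big). \tag{3.4}$$

Let $C=\{x\in[0,1]^4:(u,v,w)\in T\}$. If $u_1,u_2\in\{-1,1\}$, then one of $u_1\pm u_2$ vanishes, and one of the last two entries of (3.4) has absolute value at most $\frac19$. Thus $C$ has no 0-1 point.

Fix $(v,w)$ with $\kappa v^2\le w\le1$, and let $F$ be the set of points of $[0,1]^4$ with these values of $v$ and $w$. By Lemma 3.1, $F\subseteq C$. We claim that $(u,v,w)\in P_j(F)$ for all $j$ and all $u\in[-\frac16,\frac16]^2$.

For $j=1,2$, replace $u_j$ by $\pm1$. The last two entries of (3.4) then have absolute value at most $\frac23\cdot\frac76+\frac19<1$. For $j=3$, keep $u_1-u_2$ fixed and move $u_1+u_2$ to $\frac32(\pm1-\frac v9)$. The third entry becomes $\pm1$, the fourth is unchanged, and $|u_i|\le\frac12(\frac53+\frac13)=1$. The case $j=4$ is symmetric. In each case the given point lies between two points of $F$ with $x_j=0$ and $x_j=1$. This proves the claim.

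The induction of Theorem 3.1 now applies with $\eta=\frac16$, $Z_k=C\cap\{w\le16^{-k}\}$ and the iterates $(u,v,w)=(0,4^{-k},16^{-k})$. The claim takes the place of Lemma 2.1. □

This settles the question following Theorem 2.5 of [8] for algorithms that must accept any extreme optimal solution. It says nothing about algorithms that prescribe the tie-breaking.

## 4. Failure of Deepest Cuts without Ties.

**4.1. The Example.** Let $l\ge2$, let $L\ge1$ be an integer, and put

$$\gamma=100L^2,\qquad \tau_0=\frac1{800L^3}.$$

We add one variable $z$ to (3.3) and change the objective:

$$\begin{array}{ll}\min & z+\gamma(w+t)\\ \text{s.t.} & \text{the constraints of (3.3)},\\ & v^2\le z+1\pm u_j\quad(j\in J),\\ & 2\tau_0v-\tau_0^2\le z\le1.\end{array} \tag{4.1}$$

Binary $x$ forces $z\ge0$ and $t\ge\frac34$, and the optimal value is $\frac34\gamma$. The strictly feasible points of (3.3) remain strictly feasible with $z=\frac12$.

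We write $p=(u,v,w,t,z)$ and allow any norm with

$$\|p\|_\infty\le\|p\|\le L\|p\|_\infty. \tag{4.2}$$

Every norm satisfies this for some $L$ after scaling, and scaling does not change deepest cuts.

**THEOREM 4.1.** *Apply Algorithm 1 to (4.1). In iteration $k$ add one deepest cut, in a norm satisfying (4.2), for a compact convex set $R_k$ with*

$$N^{l-1}(C_k)\subseteq R_k\subseteq P_j(C)\quad\text{for some }j=j(k). \tag{4.3}$$

*Then every relaxation has a unique optimal solution $p^k$, and its binary part is $e/2$. The algorithm never stops. The bounds lie in $[-2\tau_0^2,0]$ and converge to $0$, whereas the optimal value is $75L^2$.*

Condition (4.3) admits $P_B(C')$, $P_B^+(C')$ and $N^r(C')$ for any nonempty $B$, any $1\le r<l$ and any compact convex $C'$ with $C_k\subseteq C'\subseteq C$. So it does not help to generate cuts from subsystems, as is done in [4].

*Proof.* Here $\kappa\le\frac{12}{11}$. Let

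$$D=\{(v,w,t,z):\ \kappa v^2\le w\le1,\ \ v^2\le z\le1,\ \ 0\le t\le1\}.$$

Then $G\times D\subseteq C$. Every point of $C$ with some $u_j=\pm1$ lies in $\mathbb R^l\times D$, so $P_j(C)\subseteq\mathbb R^l\times D$ for all $j$.

We show by induction that $C_k$ is the intersection of $C$ with inequalities

$$z+\mu_iw+\nu_it\ \ge\ (1+\kappa\mu_i)(2\tau_iv-\tau_i^2),\qquad i=0,\dots,k, \tag{4.4}$$

where

$$0\le\mu_i,\nu_i\le4L,\qquad 0<|\tau_i|\le\frac{|\tau_{i-1}|}{10L}\quad(i\ge1). \tag{4.5}$$

For $i=0$ we take $\mu_0=\nu_0=0$, which gives a constraint of (4.1). All inequalities (4.4) hold on $D$, since $v^2\ge2\tau_iv-\tau_i^2$.

*Step 1: the optimal solution.* Write $\tau,\mu,\nu$ for $\tau_k,\mu_k,\nu_k$, and put

$$s=1+\kappa\mu,\qquad \rho=\frac{s}{\gamma-\mu},\qquad \theta=-\rho\tau,\qquad \sigma=(1+\mu)\theta^2+s(1+2\rho)\tau^2.$$

We have $1\le s\le6L$ and $s/\gamma\le\rho\le1/(16L)$. Since $1+\mu\le s$,

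$$\tau^2\le\sigma\le s(1+\rho)^2\tau^2\le2s\tau^2.$$

Together with $|\tau|\le\tau_0$ this yields

$$\sigma\le12L\tau^2,\qquad \theta^2\le\frac{\sigma}{256L^2},\qquad L\sigma\le2L\gamma|\tau|\,|\theta|\le\frac{|\theta|}4. \tag{4.6}$$

On $C_k$, the last inequality of (4.4) and Lemma 3.1 give

$$z+\gamma(w+t)\ \ge\ (\gamma-\mu)w+(\gamma-\nu)t+s(2\tau v-\tau^2)\ \ge\ (\gamma-\mu)v^2+s(2\tau v-\tau^2).$$

The right-hand side has the unique minimizer $v=\theta$. A point of $C_k$ attains the resulting lower bound exactly when $v=\theta$, $w=\theta^2$, $t=0$ and $z=\theta^2-\sigma$. Since $\theta\ne0$, Lemma 3.1 then forces $u=0$. So

$$p^k=(0,\ \theta,\ \theta^2,\ 0,\ \theta^2-\sigma)$$

is the unique optimal solution, provided it belongs to $C_k$.

For $i<k$ we have $|\theta|\le|\tau_i|/4$. By (4.5) and (4.6), the slack of (4.4) at $p^k$ is therefore at least

$$\frac{\tau_i^2}{2}-\sigma\ \ge\ \frac{\tau_i^2}{2}-\frac{12\,\tau_i^2}{100L}\ >\ 0.$$

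For $i=k$ the slack is zero. The remaining constraints hold because $\sigma\le1$ and $|\theta|\le1$. Hence $p^k\in C_k$.

*Step 2: the deepest cut.* Since $G\times D\subseteq C_k$, Lemma 2.1 and (4.3) give

$$[-\tfrac12,\tfrac12]^l\times D\ \subseteq\ R_k\ \subseteq\ \mathbb R^l\times D. \tag{4.7}$$

Let $\delta=\operatorname{dist}(p^k,R_k)$. The point $(0,\theta,\kappa\theta^2,0,\theta^2)\in R_k$ shows that $\delta\le L\sigma$. The inequality $z-2\theta v+\theta^2\ge0$ holds on $R_k$, is violated by $\sigma$ at $p^k$, and has a coefficient vector of $\ell_1$-norm at most $2$. Hence $\delta\ge\sigma/2$.

Let $\hat p$ be a nearest point of $R_k$, and let $\tau'$ be its $v$-coordinate. By (4.2) and (4.6), $\|\hat p-p^k\|_\infty\le|\theta|/4$. Thus

$$0<|\tau'|\le\tfrac54|\theta|\le\frac{|\tau|}{10L}.$$

At $\hat p$ we also have $|u_j|<\frac12$ for all $j$, and $w,t,z<1$. By (4.7), the set $R_k$ is described near $\hat p$ by the three inequalities $z\ge v^2$, $w\ge\kappa v^2$ and $t\ge0$, whose gradients are linearly independent. The cut is valid for $R_k$ and tight at $\hat p$. By the KKT conditions it reads

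$$\lambda_1(z-2\tau'v+\tau'^2)+\lambda_2(w-2\kappa\tau'v+\kappa\tau'^2)+\lambda_3t\ \ge\ 0$$

with $\lambda_1,\lambda_2,\lambda_3\ge0$. Its coefficient vector $\alpha$ has dual norm $1$, so (4.2) gives $\lambda_1+\lambda_2+\lambda_3\le\|\alpha\|_1\le L$.

The violation at $p^k$ equals $\delta$. Therefore

$$\frac\sigma2\le\delta=\lambda_1\big(\sigma-(\theta-\tau')^2\big)+\lambda_2\big((\kappa-1)\theta^2-\kappa(\theta-\tau')^2\big)\le\lambda_1\sigma+L\theta^2\le\lambda_1\sigma+\frac\sigma4.$$

Hence $\lambda_1\ge\frac14$. After division by $\lambda_1$, the cut has the form (4.4) with $\tau_{k+1}=\tau'$ and satisfies (4.5). This completes the induction.

By (4.5) and (4.6), $p^k\to0$. The bounds are nondecreasing and converge to $0$. For $k=0$ we have $s=1$, so the first bound is at least $-\sigma\ge-2\tau_0^2$. □

**4.2. The Four Cut Generators.** The first generator of [1], given in its Proposition 2.1, is the Euclidean deepest cut for $P_B(C_k)$. The other three, problems (2.17), (2.18) and (2.21) there, minimize

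$$(x_B^k)^TQx_B^k+\alpha^Tp^k-\beta \tag{4.8}$$

subject to a Euclidean normalization $\|\alpha\|_*\le1$ and to $Q\bullet V+\alpha^Tp\ge\beta$ for all liftings. In (2.17), $Q=0$. In (2.21), $-Q$ is diagonal and nonnegative. In (2.18), $-Q$ is positive semidefinite and the liftings are those defining $P_B^+(C_k)$.

We measure Euclidean distances either in $(x,v,w,t,z)$ or in the variables of the conic standard form of (4.1). Slacks of added cuts are not counted. In both cases $u$ is orthogonal to the other four coordinates, because the constraints are invariant under $u\mapsto-u$. Since $\tau_0\le1$, condition (4.2) holds after scaling with an $L$ that depends only on $l$.

**COROLLARY 4.1.** *For this $L$, the conclusion of Theorem 4.1 holds if each iteration uses any one of the four generators, solved exactly, with any nonempty $B\subseteq J$.*

*Proof.* It suffices to show, within the induction above, that minimizing (4.8) gives a deepest linear cut.

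By (4.7) and orthogonality, the nearest point $\hat p$ has $u=0$. Its binary part thus equals $x^k=e/2$. By (2.1) it has a lifting with $V=x_B^k(x_B^k)^T+\frac14I$. For every admissible $(Q,\alpha,\beta)$, the value (4.8) is consequently at least

$$-\tfrac14\operatorname{tr}Q+\alpha^T(p^k-\hat p)\ \ge\ -\tfrac14\operatorname{tr}Q-\delta.$$

The deepest linear cut attains $-\delta$. Since $-Q$ is positive semidefinite, every minimizer has $Q=0$ and is a deepest cut.

In [1], validity for the liftings is expressed through conic multipliers. These exist here by conic duality, since the lifting (2.1) of the point $(0,0,\frac12,\frac78,\frac12)\in G\times D$ satisfies all nonpolyhedral cone constraints strictly. □

**Remark:** By Lemma 2.2, deepest cuts for $P_B(C_k)$ with a fixed $B$ always reach at least the bound of $P_B(C)$ in the limit. For (4.1) this bound is $0$. The guarantee is thus exact in the worst case: generating cuts from earlier cuts need not gain anything over the first relaxation.

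## 5. Convergence for Strictly Convex Constraints.

The examples use line segments in the boundaries of the cone constraints. Without such segments, deepest cuts can be combined with the variable selection of [4] to give a convergent method. Assume

$$C=\Pi\cap E_1\cap\dots\cap E_q, \tag{5.1}$$

where $\Pi\subseteq[0,1]^l\times\mathbb R^d$ is a polytope and each $E_i\subseteq\mathbb R^{l+d}$ is a closed convex set whose boundary contains no line segment. Full-dimensional ellipsoids are an example. If some $P_j(C)$ is empty, the cut $0\ge1$ ends the run, so we exclude this case.

Fix a finite inequality description for each polytope. Every cut receives a type in $\{0,\dots,l\}$. Let $\Pi^j$ denote the intersection of $\Pi$ with the cuts of type less than $j$ added so far. The rule is as follows.

- **(a)** If $p^k$ lies on the boundary of some $E_i$, choose $j$ maximizing $\operatorname{dist}(p^k,P_j(C))$. Add a deepest cut for $P_j(C)$, with type $0$.
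- **(b)** Otherwise let $j$ be the largest index with $x_j^k$ fractional. Add a violated inequality from the description of $P_j(\Pi^j)$, with type $j$.

In both cases the cut is linear and valid for $P_j(C_k)$.

**THEOREM 5.1.** *Under (5.1) this rule is well defined. Whichever extreme optimal solutions the solver returns, either Algorithm 1 stops, or (1.1) is feasible and the bounds converge to its optimal value.*

*Proof.* A point of $C$ on the boundary of some $E_i$ is an extreme point of $E_i$, hence of $C$. So the maximal distance in (a) is positive.

In case (b), suppose that $p^k\in P_j(\Pi^j)$. Then $p^k$ lies strictly between two points $p',p''\in\Pi^j$ with $x_j=0$ and $x_j=1$. For $i>j$, both share the binary coordinate $x_i^k$.

We claim that $p',p''\in\Pi^i$ for $i=j,\dots,l+1$. If they lie in $\Pi^i$ with $j\le i\le l$, they lie in $P_i(\Pi^i)$. Every cut of type $i$ is valid for this set, because $\Pi^i$ only shrinks during the run. So they lie in $\Pi^{i+1}$, which proves the claim.

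Thus $p'$ and $p''$ satisfy all cuts. As $p^k$ is interior to every $E_i$, a short piece of the segment $[p',p'']$ around $p^k$ lies in $C_k$. This contradicts extremality, so a violated inequality exists in (b).

Now suppose the run is infinite. If only finitely many cuts have type less than $j$, where $j\ge1$, then $\Pi^j$ takes finitely many values. Since no cut is added twice, only finitely many cuts then have type $j$. By induction on $j$, case (a) must occur infinitely often.

Let $\bar p$ be an accumulation point of the iterates in case (a). It lies in $C$ and on the boundary of some $E_i$, so it is an extreme point of $C$. By Lemma 2.2 it belongs to every $P_j(C)$. Hence it is feasible for (1.1). The bounds are nondecreasing, never exceed the optimal value, and converge to $c^T\bar p$. So $c^T\bar p$ is the optimal value. □

## 6. Summary.

We showed that the finite cutting plane theorems for mixed 0-1 linear programs have no counterpart, even asymptotically, for general second order cone constraints. If the solver may return any extreme optimal solution, no selection of violated cuts of the form (2.2) from a level below $l$ guarantees convergence. Deepest cuts from these levels, and the four generators of [1], can fail even when all optimal solutions are unique. Convergence is recovered at level $l$, and with single-variable cuts when the nonlinear constraints are strictly convex.

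We do not claim that the examples are stable under perturbation of the data. It remains open whether a convergent rule exists for problems with only one or two cone constraints whose boundaries contain line segments.
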